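# Unimodality Shape Constraints Without a Fixed Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

The known exact unimodality constraints for lattice models require every slice to have its minimizer at the center of the grid. We remove that assumption. For a multilinear lattice with $N$ parameters and $D=s+m$ features, we give necessary and sufficient conditions for unimodality in $s$ features when the minimizer is unknown and may move with the other $m$. The conditions can be checked in time $N^{O(s+\log\log N)}$, up to a polynomial in the bit length. Under the Exponential Time Hypothesis, neither term in the exponent can be reduced in order. Unconditionally, for $m\ge1$, exact polynomial constraints on the parameters have optimal degree $D^{\Theta(m)}$ in the worst case over grid sizes. Checking takes polynomial time if the slices must be unimodal about a common point, if $m$ is fixed and the lattice has no ties, or if a fixed relative violation is tolerated.

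## 1. Introduction

A unimodality shape constraint says that a model has a best input and only gets worse along any ray leaving it. The best input usually depends on context. For example, the health risk of a drug may be unimodal in the dose for every patient, while the best dose changes with weight and age.

Gupta et al. (2020) formalized this as ceteris paribus unimodality: each slice obtained by fixing the context features must be unimodal. Their definition lets each slice have its own minimizer. Their characterization for lattice models (Proposition 27; also Lemma 1 of Zhao et al. (2022)) covers the case in which the center of the grid serves for every slice. There, unimodality is a system of linear inequalities in the parameters. Calibrators can relocate the minimizer, for which Gupta et al. give sufficient conditions, and the conditional networks of Zhao et al. move it with an additional layer. Neither construction determines which lattices satisfy the definition.

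Here we ask, "Which lattices are unimodal when nothing is assumed about the minimizers, and what does it cost to tell?" We give a characterization that contains the fixed-center result and extends to calibrated lattices. It yields a quasi-polynomial checking algorithm, for which we prove matching lower bounds under the Exponential Time Hypothesis (ETH). We also determine, up to a constant in the exponent, the worst-case degree of the polynomial constraints that must replace the linear ones. Table 1 summarizes the running times. Formal statements and proofs are in the Appendix.

| Requirement | Time | Impossible under ETH |
|---|---|---|
| Minimizer at the grid center (prior work) | $N^{O(1)}$ | |
| Unimodal about an unknown common point | $N^{O(1)}$ | |
| Free minimizers, tie-free lattice | $N^{O(1)}(m+1)^{O(m)}$ | $N^{o(\log\log N)}$, even for $s=1$ |
| Free minimizers, any lattice | $N^{O(s)}(m+1)^{O(m)}$ | $N^{o(s)}$ or $N^{o(\log N)}$, even for $m=1$ |
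| Free minimizers, relative tolerance $\epsilon\le1$ | $N^{O(\log(2/\epsilon))}$ | |

*Table 1. Checking unimodality in $s$ features with $m$ context features. Factors polynomial in the bit length are omitted.*

## 2. Notation and Preliminaries

Write $[n]=\{1,\dots,n\}$, and write $x[d]$ or $x_d$ for an entry of a vector. A polynomial is *multilinear* if it has degree at most one in each variable. On a box, its values are convex combinations of its vertex values.

**Lattice:** Axis $d\in[D]$ has $V[d]\ge2$ knots, so the grid has $N=\prod_d V[d]\ge2^D$ vertices. The function $f$ takes the values $\theta\in\mathbb R^N$ at the vertices and is multilinear on each cell. A *standard* lattice has knots $0,\dots,V[d]-1$. We allow uneven knots, but all our lower bounds hold for standard lattices. In statements about time, knots and values are rationals of at most $L$ bits.

**Mode:** Split the input as $(x,z)\in X\times Z$, where $x$ holds the first $s\ge1$ features and $z$ holds the other $m=D-s$. A point $p\in X$ is a *mode* of the slice $f(\cdot,z)$ if $t\mapsto f(p+t(x-p),z)$ is nondecreasing on $[0,1]$ for every $x\in X$. Every mode is a minimizer. Let $K(z)$ be the set of modes.

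**$s$-Unimodal:** $K(z)\neq\emptyset$ for every $z\in Z$. This is the definition of Gupta et al. (2020). It is unaffected by affine rescaling of the axes.

**Corner:** A corner $\kappa=(C,v)$ is a cell $C$ of the grid on $X$ together with a vertex $v$ of $C$. There are at most $2^sN\le N^2$ corners. Let $G_\kappa(z)[d]$ be the slope of $f(\cdot,z)$ along the edge of $C$ at $v$ parallel to axis $d$, and put
$$\rho_\kappa(p,z)=G_\kappa(z)\cdot(v-p).$$
The vector $G_\kappa(z)$ is linear in $\theta$ and multilinear in $z$ on each cell of $Z$.

**Tie-free:** No two adjacent vertices $u,v$ of the grid on $X$ satisfy $f(u,z)=f(v,z)$ throughout a cell of $Z$. Almost every $\theta$ is tie-free.

## 3. Unimodality Shape Constraints With a Free Minimizer

The modes of a slice form the polytope
$$K(z)=\{p\in X:\rho_\kappa(p,z)\ge0\text{ for all corners }\kappa\}.\tag{1}$$
This rests on the observation behind the fixed-center proof of Gupta et al., that the radial derivative is multilinear on each cell. It parallels the half-plane description of the kernel of a polygon (Lee & Preparata, 1979).

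List the corner inequalities and the $2s$ inequalities defining $X$ as *rows* $a_i(z)\cdot p\le b_i(z)$. Helly's theorem then removes the unknown mode, as it does in Krasnosel'skii's (1946) theorem on star-shaped sets.

**General Criterion (Proposition 1):** A lattice is $s$-unimodal iff there are no $z\in Z$, set $I$ of $s+1$ rows, and weights $\lambda_i\ge0$ with
$$\sum_{i\in I}\lambda_i a_i(z)=0,\qquad\sum_{i\in I}\lambda_i b_i(z)<0.\tag{2}$$

**Tie-free Criterion (Proposition 2):** A tie-free lattice is $s$-unimodal iff for every vertex $p$ of the grid on $X$, every corner $\kappa$ and every $z\in Z$,
$$f(u,z)>f(p,z)\text{ for all grid neighbors }u\text{ of }p\quad\Longrightarrow\quad\rho_\kappa(p,z)\ge0.\tag{3}$$

For a single slice, (3) is the test at a minimizing vertex suggested by Gupta et al. (2020, Section 7). With ties, testing vertices is not enough. Every polytope in $[-1,1]^{s-2}$ occurs as the set of modes of an $s$-dimensional lattice (Lemma 3), so there may be modes but none at a vertex.

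## 4. Verifying Unimodality Shape Constraints

**Exact Verification (Propositions 1, 2, 4 and 5):** The two criteria can be checked in the times shown in Table 1, which are at most $N^{O(s+\log\log N)}\mathrm{poly}(L)$. Under ETH, the term $\log\log N$ is needed with only one unimodal feature, and the term $s$ is needed with only one context feature.

The second lower bound passes through linear programs with one parameter in their coefficients. NP-hardness results for such programs are due to Bresler et al. (2022) and Boveroux et al. (2026). NP-hardness alone does not suffice here, because our lattice is exponentially large in the number of variables of the program. We need hard programs with few variables and many inequalities. To build them we adapt Matsui's (1996) idea of forcing integrality with a single square, and combine it with the table splitting of Horowitz & Sahni (1974).

The superpolynomial cost disappears if a small violation is acceptable. Let $w_d$ be the width of $X$ along axis $d$, and put
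$$\gamma_d=\max_{\kappa,z}|G_\kappa(z)[d]|,\qquad\Gamma=\sum_{d\le s}w_d\gamma_d.$$
Then $|\rho_\kappa|\le\Gamma$ on $X\times Z$.

**Approximate Verification (Proposition 3):** For $0<\epsilon\le1$, in time $N^{O(\log(2/\epsilon))}\mathrm{poly}(L)$ one can either find a slice that is not unimodal, or certify that every slice has a point $p$ with $\rho_\kappa(p,z)\ge-\epsilon\Gamma$ for all $\kappa$.

The proof borrows the sampling and variance argument used for many-player games by Babichenko et al. (2014) and Arieli & Babichenko (2017).

## 5. Training With Unimodality Shape Constraints

With a fixed center, training is risk minimization over a polyhedral cone. With free minimizers, the feasible set is the set $\mathcal U_{V,s}\subset\mathbb R^N$ of parameters of $s$-unimodal standard lattices of size $V$. A *description* of this set is a finite Boolean combination of sign conditions on nonzero real polynomials in $\theta$. Let $\deg(V,s)$ be the least possible maximum degree in a description.

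**Degree of Exact Constraints (Propositions 6 and 7):** For all $s,m\ge1$,
$$D^{m/16}\le\max_V\deg(V,s)\le D^{O(m)}.$$
For $s=1$ and $V=(3,2,\dots,2)$, every description contains a multiple of Cayley's $2\times\dots\times2$ hyperdeterminant. Its degrees for $D=2,3,4,5,6$ are $2,4,24,128,880$.

Auxiliary variables do not restore an exact convex formulation. Already $\mathcal U_{(3,2),1}$ is not a countable union of convex sets (Proposition 8), so it has no mixed-integer convex formulation. None of the results in this section assumes ETH.

## 6. Conclusions

We characterized unimodal lattices with no assumption on their minimizers. An unknown mode shared by all slices costs only one linear program. A mode that moves with the context forces nonlinear constraints and, under ETH, superpolynomial worst-case time for exact verification. Our results concern single lattices with multilinear interpolation. We report no experiments, and how best to train with the approximate test remains open.

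## 7. Appendix: Proofs

### 7.1. Cited Results

**(R1)** Whether $\ell$ polynomial sign conditions in $k$ real variables, of degree at most $d\ge2$ and with $\tau$-bit integer coefficients, have a common solution is decidable in time $(\ell d)^{O(k)}\tau^{O(1)}$ (Renegar, 1992).

**(R2)** A formula with one block of $k$ quantified real variables and polynomials of degree at most $d\ge2$ has a quantifier-free equivalent of degree $d^{O(k)}$. This bound does not depend on the number of polynomials or of free variables (Basu et al., 1996).

**(R3)** Call a complex form that is linear in each of $k\ge2$ pairs of variables *singular* if all its first partial derivatives vanish at a point where every pair is nonzero. The singular forms are the zero set of an irreducible polynomial $\mathrm{Det}$ with integer coefficients. Its degree $H_k$ is given by $\sum_kH_kt^k/k!=e^{-2t}/(1-t)^2$ (Gelfand et al., 1994, Chapter 14). Differentiating gives $H_{k+1}=k(H_k+2H_{k-1})$ with $H_0=1$ and $H_1=0$. Hence $H_{m+1}\ge2\,m!$ for $m\ge1$.

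**(R4)** ETH asserts that, for some $\delta>0$, $n$-variable 3SAT cannot be solved in time $O(2^{\delta n})$. We use two consequences.

- There is no $2^{o(k\log k)}$ algorithm for deciding whether a graph on $[k]\times[k]$ has a clique $\{(i,\sigma_i):i\in[k]\}$ with $\sigma$ a permutation (Lokshtanov et al., 2018, Corollary 2.6).
- For some $\delta_0>0$, Subset Sum on $\nu$ integers of $O(\nu)$ bits cannot be solved in time $O(2^{\delta_0\nu})$. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the textbook reduction from 3SAT.

### 7.2. Tools

**Lemma 1.** *Equation (1) holds for every lattice and every $z\in Z$.*

*Proof.* Fix $p$ and $z$. Let $P_C$ be the polynomial that agrees with the slice on the cell $C$, and let $R_C(x)=\nabla P_C(x)\cdot(x-p)$. Since $\partial_dP_C$ does not depend on $x[d]$, the polynomial $R_C$ is multilinear. Its vertex values are $\rho_{(C,v)}(p,z)$. So the corner inequalities hold iff $R_C\ge0$ on $C$ for every $C$.

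If $p$ is a mode, differentiating along rays gives $R_C\ge0$ in the interior of $C$, and hence on $C$. Conversely, let $x_t=p+t(x-p)$. Split $[0,1]$ into finitely many intervals, on each of which $x_t$ stays in one closed cell $C$. On such an interval, $t\frac{d}{dt}f(x_t,z)=R_C(x_t)\ge0$. By continuity, $f(x_t,z)$ is nondecreasing on $[0,1]$. ∎

**Lemma 2.** *Let $s=1$ and $V=(3,2,\dots,2)$. Put $g(z)=f(1,z)-f(0,z)$ and $h(z)=f(1,z)-f(2,z)$. Every pair of multilinear polynomials $g,h$ arises this way, and $f$ is 1-unimodal iff $g$ and $h$ are never both positive on $Z$.*

*Proof.* The three functions $f(j,\cdot)$ are arbitrary multilinear polynomials. A slice has two linear pieces, and it has no mode exactly when it strictly rises and then strictly falls. ∎

**Lemma 3.** *Let $a_i\in\mathbb R^r$ and $b_i\in\mathbb R$, for $i\in[n]$, satisfy $\|a_i\|_1,|b_i|\le\varepsilon=1/(4n+6)$. There is a lattice on $\{0,\dots,2n\}\times\{0,1,2\}\times\{-1,1\}^r$, with values affine in the $a_i$ and $b_i$, whose set of modes is*
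$$\{(0,0,q):q\in[-1,1]^r,\ a_i\cdot q\le b_i\text{ for all }i\}.$$

*Proof.* Give the vertex $(t,u,w)$ the value $t+u$, except that for $i\in[n]$,
$$\theta_{2i-1,1,w}=\theta_{2i,1,w}=2i+1+a_i\cdot w,\qquad\theta_{2i-1,2,w}=2i+1+b_i.$$
A corner at $(0,0,w)$ has $G=(1,1,0)$. Its inequality says exactly that $p=(0,0,q)$ for some $q$. For such $p$, a corner at $(t,u,w)$ has
$$\rho=tG_t+uG_u+G_w\cdot(w-q).$$

Call a corner *special* if its vertex is $(2i-1,1,w)$ and its cell is $[2i-1,2i]\times[1,2]\times[-1,1]^r$. There $G=(0,\,b_i-a_i\cdot w,\,a_i)$, so $\rho=b_i-a_i\cdot q$.

Now take a non-special corner with $(t,u)\ne(0,0)$, and suppose first that all $a_i$ and $b_i$ are zero. Every slope in the $t$ or $u$ direction is then at least 1, except on the flat edges from $(2i-1,1)$ to $(2i,1)$ and to $(2i-1,2)$. Endpoints of these edges have $t,u\ge1$, and only special corners use two of them. Hence $\rho\ge1$.

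Restoring the $a_i$ and $b_i$ changes $G_t$ and $G_u$ by at most $2\varepsilon$ each, and gives $\|G_w\|_1\le\varepsilon$. So $\rho$ changes by at most $2\varepsilon(t+u)+2\varepsilon\le1$ and stays nonnegative. Lemma 1 completes the proof. ∎

We use Lemma 3 as follows. Take $n$ inequalities in $q\in[-1,1]^r$ whose coefficients are affine in $z\in[0,1]^m$. Scale them by a positive constant to meet the size bound, and apply the construction at each vertex of $[0,1]^m$. Because the values are affine in the coefficients, interpolation reproduces the construction at every $z$. The resulting lattice has $3(2n+1)2^{r+m}$ parameters, and it is $(r+2)$-unimodal iff the system is feasible for every $z$.

**Lemma 4.** *Let $\mathcal U\subset\mathbb R^k$ be described by nonzero polynomials $P_1,\dots,P_\ell$. Suppose its boundary contains the graph of a function on a nonempty open set $O\subset\mathbb R^{k-1}$. Then $P=\prod_jP_j$ vanishes on the graph, and any irreducible polynomial $\Delta$ that vanishes on the graph divides some $P_j$.*

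*Proof.* Near a point where $P\neq0$, all the signs are constant, so that point is not on the boundary. Write the coordinates as $(a,\tau)$ with $a\in\mathbb R^{k-1}$. If $\Delta$ divides no $P_j$, then $\Delta$ and $P$ are coprime in $\mathbb R(a)[\tau]$ by Gauss's lemma. Clearing denominators in Bézout's identity gives $AP+B\Delta=R(a)$ with $R$ a nonzero polynomial. But then $R$ vanishes on $O$, a contradiction. ∎

### 7.3. Unimodality Criteria for Lattice Models

**Proposition 1.** *A lattice is $s$-unimodal iff (2) has no solution. This can be decided in time $N^{O(s)}(m+1)^{O(m)}\mathrm{poly}(L)$, which is at most $N^{O(s+\log\log N)}\mathrm{poly}(L)$.*

*Proof.* By Lemma 1 and Helly's theorem, $K(z)$ is empty iff some $s+1$ rows have no common solution in $\mathbb R^s$. By Farkas' lemma, this is equivalent to (2).

There are at most $N(N^2+2s)^{s+1}=N^{O(s)}$ choices of a cell of $Z$ and a set $I$. Each gives $O(D)$ conditions of degree at most $m+1$ in the $D+1$ variables $(z,\lambda)$. After clearing denominators, the coefficients have $\mathrm{poly}(N,L)$ bits. By (R1), each choice takes time $(D+1)^{O(D)}\mathrm{poly}(N,L)$. The stated bounds follow from
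$$(D+1)^s\le N^s,\qquad(D+1)^m\le e^s(m+1)^m,\qquad m\le\log_2N.\qquad∎$$

**Proposition 2.** *A tie-free lattice is $s$-unimodal iff (3) holds. This can be decided in time $N^{O(1)}(m+1)^{O(m)}\mathrm{poly}(L)$.*

*Proof.* Suppose $f$ is $s$-unimodal and the premise of (3) holds. Take $q\in K(z)$. If $q\ne p$, choose a cell $C$ containing an initial part of the segment from $p$ to $q$. Each term of $G_{(C,p)}(z)\cdot(q-p)$ with $q[d]\ne p[d]$ is positive. Thus $\rho_{(C,p)}(q,z)<0$, contradicting Lemma 1. So $q=p$, and the conclusion of (3) holds.

Conversely, assume (3). A nonzero polynomial cannot vanish on an open set, so the $z$ for which no edge of the slice is flat are dense in $Z$. For such $z$, a minimizing vertex satisfies the premise of (3) and is therefore a mode. The set $\{z:K(z)\ne\emptyset\}$ is the projection of a compact set by (1). It is closed and dense, so it equals $Z$.

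For each vertex, corner and cell of $Z$, a violation of (3) is a system of $O(D)$ multilinear inequalities in $m$ variables. There are at most $N^4$ systems. Apply (R1), using $(D+1)^m\le e^s(m+1)^m$ and $2^s\le N$. ∎

**Corollary 1.** *A point $p\in X$ is a mode of every slice iff $\rho_\kappa(p,z)\ge0$ for all corners $\kappa$ and all grid vertices $z$ of $Z$. The existence of such a point is decidable in time $\mathrm{poly}(N,L)$.*

*Proof.* Apply Lemma 1 and the multilinearity of $\rho_\kappa(p,\cdot)$ on cells. The resulting conditions form a linear program in $p$. ∎

Taking a standard lattice and letting $p$ be its center recovers Proposition 27 of Gupta et al. (2020).

**Corollary 2.** *The results above apply to calibrated lattices whose calibrators are piecewise linear maps into the lattice's domain, with corners, ties and $N$ taken on the refined grid defined in the proof.*

*Proof.* Cut each input axis at the knots of its calibrator and at the points where a nonconstant piece reaches a lattice knot. On each resulting cell, the calibrators are affine and map into one lattice cell. The composition is therefore multilinear there, so it is a lattice with uneven knots. ∎

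### 7.4. Approximate Verification Results

Let $Z_J$ be the grid obtained by dividing every knot interval of $Z$ into $J$ equal parts.

**Proposition 3.** *If $K(z)\ne\emptyset$ for all $z\in Z_J$, then for every $z\in Z$ there is $p\in X$ with $\rho_\kappa(p,z)\ge-\Gamma/(2\sqrt J)$ for all $\kappa$. The hypothesis can be tested in time $N^{O(\log 2J)}\mathrm{poly}(L)$.*

*Proof.* The test solves one linear program at each of at most $NJ^m\le N^{1+\log_2J}$ points.

Fix $z$ and rescale a cell containing it to $[0,1]^m$. Let $\zeta\in Z_J$ have independent coordinates with $J\zeta_i\sim\mathrm{Binomial}(J,z_i)$. Let $\psi(y)=\sum_Sc_S\prod_{i\in S}(y_i-z_i)$ be multilinear with $|\psi|\le\gamma$ on the cell. Independence gives $\mathbb E\psi(\zeta)=\psi(z)$ and
$$\operatorname{Var}\psi(\zeta)=\sum_{S\ne\emptyset}c_S^2\,J^{-|S|}\prod_{i\in S}z_i(1-z_i)\le\gamma^2/J.$$
The inequality holds because the sum at $J=1$ is the variance of a random variable bounded by $\gamma$.

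Choose a mode $p(\zeta)\in K(\zeta)$ for each value of $\zeta$, and put $p=\mathbb Ep(\zeta)\in X$. For every corner,
$$\rho_\kappa(p,z)=\mathbb E\rho_\kappa(p(\zeta),\zeta)+\sum_{d\le s}\operatorname{Cov}\big(G_\kappa(\zeta)[d],\,p(\zeta)[d]\big).$$
The first term is nonnegative. By Cauchy–Schwarz, the $d$th covariance is at least $-(\gamma_d/\sqrt J)(w_d/2)$. ∎

Taking $J=\lceil\epsilon^{-2}\rceil$ gives the statement in Section 4.

### 7.5. Lower Bounds for Exact Verification

#### 7.5.1. One Unimodal Feature

**Proposition 4.** *Under ETH, 1-unimodality of tie-free lattices of size $3\times2\times\dots\times2$ cannot be decided in time $N^{o(\log\log N)}\mathrm{poly}(L)$.*

*Proof.* We reduce from the permutation clique problem in (R4), with $k\ge2$. The context is $z=(y,y')\in[0,k]^{2k}$. For $i,a\in[k]$, define
$$\pi_a(y)=\prod_{j}(y_j-a),\qquad\pi_{i,a}(y)=(-1)^{a-1}\prod_{j\ne i}(y_j-a).$$
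At a permutation $\sigma$, the value $\pi_{i,a}(\sigma)$ is $(a-1)!(k-a)!$ if $\sigma_i=a$, and zero otherwise. Define the multilinear polynomials
$$\Xi(y,y')=\sum_a\pi_a(y)\pi_a(y'),\qquad\Psi(y,y')=\sum\pi_{i,a}(y)\pi_{j,b}(y'),$$
where the second sum is over nonadjacent pairs $(i,a),(j,b)$ with $i\ne j$. Then $\Psi(\sigma,\sigma)=0$ if $\sigma$ gives a clique, and $\Psi(\sigma,\sigma)\ge1$ otherwise.

Each sum has at most $k^4$ terms, and each term has at most $2k$ factors of absolute value at most $k$. So $\Lambda=2k^{2k+4}$ bounds the absolute values of $\Xi$ and $\Psi$ on the box, as well as their Lipschitz constants in the sup norm. Put
$$\delta=\frac1{4\Lambda},\qquad A=(\Lambda+1)\delta^{-2k},\qquad Q=A\,\Xi+\Psi.$$

We claim that if there is no clique, then $Q(y,y)\ge3/4$ for all $y$. If some $|\pi_a(y)|\ge\delta^k$, then $Q(y,y)\ge(\Lambda+1)-\Lambda=1$. Otherwise each $a\in[k]$ is within $\delta$ of a coordinate of $y$. These coordinates are distinct because $\delta<1/2$, so $y$ is within $\delta$ of a permutation in the sup norm. Then $Q(y,y)\ge\Psi(y,y)\ge1-\Lambda\delta=3/4$.

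It remains to force $y'$ close to $y$ using only two multilinear inequalities. Let $M=(A+1)\Lambda$, a Lipschitz constant for $Q$. With $u=y-y'$, set
$$g=\sum_iu_i,\qquad h=\tfrac12-Q(y,y')+M^2\big(g^2-\|u\|_2^2-k^2g\big).$$
Both are multilinear, since $g^2-\|u\|_2^2=\sum_{i\ne j}u_iu_j$.

Suppose there is no clique. Where $g>0$ we have $g^2\le k^2g$, and so
$$h\le-\tfrac14+M\|u\|_2-M^2\|u\|_2^2=-\big(M\|u\|_2-\tfrac12\big)^2\le0.$$
Suppose instead that $\sigma$ gives a clique. At $(\sigma,\sigma)$ we have $g=0$ and $h=1/2$. Slightly decreasing $y'_1$ makes both positive.

By Lemma 2, the lattice with slice values $(-g,0,-h)$ is 1-unimodal iff there is no clique. It is tie-free, because $g\not\equiv0$ and $h(\sigma,\sigma)\in\frac12+\mathbb Z$ for every permutation $\sigma$. It has $N=3\cdot4^k$ values of $O(k^2\log k)$ bits and is computable in time $2^{O(k)}$. Since $N^{o(\log\log N)}=2^{o(k\log k)}$, the result follows from (R4). ∎

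#### 7.5.2. One Context Feature

**Proposition 5.** *Assume ETH, and restrict to lattices with $m=1$ and two knots on the context axis. There is $c>0$ such that, for every sufficiently large fixed $s$, no algorithm decides $s$-unimodality in time $N^{cs}\mathrm{poly}(L)$. If $s$ is part of the input, no algorithm decides it in time $N^{o(\log N)}\mathrm{poly}(L)$.*

*Proof.* Split a Subset Sum instance from (R4) into $k\le\nu$ groups of at most $\lceil\nu/k\rceil$ numbers, and let $T=2^{\lceil\nu/k\rceil}$. List the subset sums of group $j$ as $\omega_j(0),\dots,\omega_j(T-1)$, with repetitions if needed, and subtract the target from the first list. The instance is solvable iff $\sum_j\omega_j(\alpha_j)=0$ for some indices $\alpha_j$. Let $W=1+\max_{j,\alpha}|\omega_j(\alpha)|$, and put
$$B=4T,\qquad\eta=\frac1{9kWB^{2k}}.$$

*A relaxation.* Let $S_j=\{0,\dots,T-1\}\times\{0,\frac14\}$ for $j<k$, and let $S_k=\{0,\dots,T-1\}\times\{0\}$. Given a distribution $\lambda_j$ on each $S_j$, let $(\alpha_j,\xi_j)\sim\lambda_j$ and define
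$$x_j=\mathbb E\xi_j,\qquad y_j=\mathbb E(\alpha_j+\xi_j)/B.$$
These lie in $[0,\frac14]$, and $x_k=0$. For $z\in[0,1]$, put $x_0=z$ and define $R(\lambda,z)\in\mathbb R^{k+2}$ by
$$R_j=y_j-x_{j-1}\quad(j\in[k]),$$
$$R_{k+1}=\sum_jB^{-2j}\,\mathbb E(\alpha_j^2+2\alpha_j\xi_j)-zy_1,\qquad R_{k+2}=\sum_j\mathbb E\,\omega_j(\alpha_j).$$
Let $\Delta_j=\operatorname{Var}\alpha_j+2\operatorname{Cov}(\alpha_j,\xi_j)$. Then $\mathbb E(\alpha_j^2+2\alpha_j\xi_j)=\Delta_j+B^2y_j^2-x_j^2$, and regrouping gives
$$R_{k+1}=\sum_jB^{-2j}\Delta_j+y_1R_1+\sum_{j=2}^kB^{-2(j-1)}(y_j+x_{j-1})R_j.\tag{4}$$

*Solvable instances.* Make the $\alpha_j$ deterministic and equal to a solution. Starting from $x_k=0$, set $x_{j-1}=(\alpha_j+x_j)/B\in[0,\frac14]$. Give $\xi_j$ mean $x_j$ and take $z=x_0$. Then $R_1,\dots,R_k$, $R_{k+2}$ and all $\Delta_j$ vanish. By (4), $R=0$.

*Unsolvable instances.* Take any $\lambda$ and $z$, and let primes denote independent copies. Since $\alpha_j$ is an integer and $|\xi_j-\xi_j'|\le\frac14$,
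$$\Delta_j=\tfrac12\mathbb E\big[(\alpha_j-\alpha_j')^2+2(\alpha_j-\alpha_j')(\xi_j-\xi_j')\big]\ge\tfrac14\Pr(\alpha_j\ne\alpha_j').$$
The coefficients of $R_1,\dots,R_k$ in (4) lie in $[0,1]$, so $\sum_jB^{-2j}\Delta_j\le\|R\|_1$. If $\alpha_j^*$ is a most likely value of $\alpha_j$, then
$$\Pr(\alpha_j\ne\alpha_j^*)\le\Pr(\alpha_j\ne\alpha_j')\le4B^{2k}\|R\|_1.$$
Consequently,
$$1\le\Big|\sum_j\omega_j(\alpha_j^*)\Big|\le|R_{k+2}|+8kWB^{2k}\|R\|_1\le\|R\|_1/\eta.$$
Thus the instance is unsolvable iff $\min_\lambda\|R(\lambda,z)\|_1\ge\eta$ for every $z\in[0,1]$.

*The lattice.* Write $R=\sum_j\mathbb EM_j(\alpha_j,\xi_j;z)$, where each vector $M_j(\alpha,\xi;z)$ is affine in $z$. The terms $-z$ and $-zy_1$ are assigned to $j=1$. By the minimax theorem,
$$\min_\lambda\|R(\lambda,z)\|_1=\max_{q\in[-1,1]^{k+2}}\ \sum_j\ \min_{(\alpha,\xi)\in S_j}q\cdot M_j(\alpha,\xi;z).$$
Let $\Lambda$ be the least positive integer bounding all $\|M_j(\alpha,\xi;z)\|_1$, which can be computed from $z\in\{0,1\}$. The displayed value is at least $\eta$ iff some $(q,\mu)\in[-1,1]^{2k+2}$ satisfies
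$$\Lambda\mu_j\le q\cdot M_j(\alpha,\xi;z)\quad\text{for all }j\text{ and }(\alpha,\xi)\in S_j,\qquad\Lambda\sum_j\mu_j\ge\eta.$$
These are at most $2kT+1$ inequalities with coefficients affine in $z$. Lemma 3 gives a lattice with $m=1$ and $s=2k+4$ that is $s$-unimodal iff the instance is unsolvable. An unused variable gives $s=2k+5$. In both cases $N=2^{\nu/k+O(k)}$ and $L=\mathrm{poly}(\nu)$, and the construction takes time $N\,\mathrm{poly}(\nu)$.

Let $c=\delta_0/8$ and fix $s\ge\max(6,1/c)$. Since $s\le7k$, an $N^{cs}\mathrm{poly}(L)$ algorithm would solve Subset Sum in time $2^{7c\nu}\mathrm{poly}(\nu)$, contradicting (R4). For the last claim take $k=\lceil\sqrt\nu\rceil$, so that $N^{o(\log N)}=2^{o(\nu)}$. ∎

### 7.6. Results on Exact Constraints

#### 7.6.1. The Hyperdeterminant Is Necessary

For $g,h$ as in Lemma 2, let $\mathrm{Det}(g,h)$ be the hyperdeterminant of the form obtained by homogenizing $y_0g(z)+y_1h(z)$ separately in each $z_i$. It is an irreducible polynomial in $\theta$ of degree $H_{m+1}$.

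**Proposition 6.** *Let $m\ge1$. For $s=1$ and $V=(3,2,\dots,2)$, every description of $\mathcal U_{V,1}$ contains a multiple of $\mathrm{Det}(g,h)$. For any $s$ and any $V$ with $V[1]\ge3$, we have $\deg(V,s)\ge H_{m+1}$.*

*Proof.* Rescale $Z$ to $[-1,1]^m$, which does not affect whether the form is singular. Let $\phi(\theta)=\max_z\min(g(z),h(z))$. By Lemma 2, $\mathcal U_{V,1}=\{\phi\le0\}$. The function $\phi$ is continuous, and adding a constant $\tau$ to both $g$ and $h$ adds $\tau$ to $\phi$. Hence the boundary of $\mathcal U_{V,1}$ is $\{\phi=0\}$, and in suitable linear coordinates it is the graph of a continuous function.

Choose $\theta_0$ with
$$g_0=\sum_iz_i,\qquad h_0=g_0^2-\|z\|_2^2-mg_0.$$
These are multilinear. Where $g_0\ge0$, we have $h_0\le-\|z\|_2^2$. So $\phi(\theta_0)=0$, and $z=0$ is the only maximizer. Both gradients are nonzero there.

Let $\theta$ be a boundary point close to $\theta_0$, with maximizer $z^*$. By compactness, $z^*$ is close to $0$. So it is interior to $Z$, and $\nabla g(z^*)$ and $\nabla h(z^*)$ are nonzero. If only one of $g,h$ vanished at $z^*$, moving along its gradient would increase the minimum. Thus $g(z^*)=h(z^*)=0$.

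No direction has positive inner product with both gradients. By Gordan's theorem, $y_0\nabla g(z^*)+y_1\nabla h(z^*)=0$ for some $(y_0,y_1)\ne0$. So the partial derivatives of the form in $y_0$, $y_1$ and each $z_i$ vanish. By Euler's identity, those in the homogenizing variables vanish too. Hence $\mathrm{Det}(g,h)=0$ on the boundary near $\theta_0$, and Lemma 4 proves the first claim.

For general $V$ and $s$, embed the $3\times2\times\dots\times2$ lattices linearly. Rescale the context box, make the function independent of $x[2],\dots,x[s]$, and keep it constant in $x[1]$ for $x[1]\ge2$. This preserves both unimodality and its failure. A description pulls back to one of no larger degree, once identically zero polynomials are discarded. ∎

#### 7.6.2. The Optimal Degree

**Proposition 7.** *Let $s,m\ge1$. Every $V$ satisfies $\deg(V,s)\le D^{O(m)}$, and some $V$ satisfies $\deg(V,s)\ge D^{m/16}$.*

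*Proof.* For the upper bound, the polytope $K(z)$ is nonempty iff it has a vertex. Equivalently, some $s$ rows form a matrix $A_I$ with $\delta_I=\det A_I\ne0$ and
$$\delta_I\big(\delta_Ib_i-a_i\cdot\operatorname{adj}(A_I)\,b_I\big)\ge0\quad\text{for every row }i.$$
On a cell of $Z$, these conditions have degree at most $(2s+1)(m+1)\le2D^2$ in $(\theta,z)$. Eliminate the universal quantifier on $z$ by (R2), and take the conjunction over cells.

For the lower bound, suppose first that $D\le(m+1)^8$. Using $m!\ge m^{m/2}$ and $(1+1/m)^{m/2}<2$, Proposition 6 gives degree at least
$$2\,m!\ge(m+1)^{m/2}\ge D^{m/16}.$$

Otherwise $D>256$. Put $d=\lfloor(s-2)/m\rfloor$, so that $d-1\ge D/m-5\ge\sqrt D$. For parameters $\alpha\in(0,1)^m$ and $\beta\in(0,md)$, consider the system
$$q_{i,1}=z_i,\qquad q_{i,l+1}=z_iq_{i,l}\quad(i\in[m],\ l\in[d-1]),\qquad\beta+\sum_i(q_{i,d}-d\alpha_iz_i)\ge0.$$
Pad it with unused variables to reach $s-2$ variables, write each equation as two inequalities, and apply Lemma 3 with one fixed scaling. This gives lattices of one size $V$ whose values are affine in $(\alpha,\beta)$. Minimizing each $z_i^d-d\alpha_iz_i$ over $[0,1]$ shows that such a lattice is $s$-unimodal iff
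$$\beta\ge(d-1)\sum_i\alpha_i^{d/(d-1)}.$$

Pull a description of $\mathcal U_{V,s}$ back to $(\alpha,\beta)$. By Lemma 4, the product of its nonzero polynomials vanishes at
$$\alpha_i=t_i^{d-1},\qquad\beta=(d-1)\sum_it_i^d$$
for all $t\in(0,1)^m$. So one of these polynomials, $P$, vanishes identically under this substitution, including for complex $t$. Multiplying each $t_i$ by a $(d-1)$th root of unity $\zeta_i$ fixes $\alpha$ and changes $\beta$ to $(d-1)\sum_i\zeta_it_i^d$. For generic $t$, these $(d-1)^m$ values are distinct and $P(\alpha,\cdot)$ is nonzero. Hence $\deg P\ge(d-1)^m\ge D^{m/2}$. ∎

#### 7.6.3. No Convex Formulation

**Proposition 8.** *The set $\mathcal U_{(3,2),1}$ is not a countable union of convex sets.*

*Proof.* We use the midpoint argument of Lubin et al. (2022). For $\tau\in(0,1)$, take a lattice with $g=z-\tau$ and $h=\tau(\tau-z)$. It is 1-unimodal by Lemma 2. For $\sigma\ne\tau$, the average of the two lattices has $g>0$ and $h>0$ on the nonempty interval
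$$\frac{\sigma+\tau}2<z<\frac{\sigma^2+\tau^2}{\sigma+\tau},$$
which lies in $[0,1]$. So a convex subset of $\mathcal U_{(3,2),1}$ contains at most one member of this uncountable family. ∎
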